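\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}

\title{\textsc{On the Incentive Constraints That Characterize Top Trading Cycles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probabilistic reallocation of $n$ objects among $n$ agents, each of whom owns one object and has a strict preference from a common domain. \citet{source} state that SD-efficiency, SD-individual rationality, and SD-top-strategy-proofness characterize the Top Trading Cycles (TTC) rule. We show that this is true only for $n\le 3$, and we determine which incentive requirements do characterize TTC. For every domain and every family of expected-utility incentive constraints, each imposed at all reports of the other agents, TTC is the only SD-efficient and SD-individually rational rule obeying the constraints if and only if the family has an explicit path property. If the constraints concern upper contour sets and are the same for all agents, this property is also necessary and sufficient under ex post pair-efficiency. The characterizations of \citet{ma}, \citet{ekici}, and \citet{gt} follow by imposing every constraint on deterministic rules. On the unrestricted domain, it suffices that no agent can raise the probability of her $k$ best objects for $k=1,\dots,n-2$, and none of these values of $k$ can be omitted.

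\medskip
\noindent MSC Subject Classification: 91B03, 91B14, 91B68
\end{abstract}

\section{Introduction}

\subsection{Problem Description and Related Literature}

We consider the exchange model of \citet{ss}, allowing for lotteries. Each of $n$ agents owns one indivisible object and ranks all objects strictly. A rule collects the rankings and redistributes the objects, possibly at random. Three requirements are usually placed on it. Efficiency excludes unexploited gains from trade, individual rationality protects an agent from receiving an object worse than her own, and strategy-proofness makes truthful reporting optimal. For lotteries, these are expressed through stochastic dominance (SD).

\citet{ma} proves that the Top Trading Cycles (TTC) rule is the only deterministic rule with the three properties when all rankings are admissible. \citet{ekici} obtains the same conclusion from pair-efficiency, which excludes only mutually beneficial swaps between two agents. \citet{gt} identify the preference domains on which these two theorems hold: they are the domains satisfying their top-two condition. All three papers assume full strategy-proofness.

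\citet{source} propose a much weaker incentive requirement, SD-top-strategy-proofness: no misreport raises the probability of an agent's best object. Their Theorem~1 states that TTC is the only probabilistic rule that satisfies it and is SD-efficient and SD-individually rational. \citet{donthu} state extensions to free pair at the top (FPT) domains and to ex post efficiency. On a smaller class of domains, they also state extensions to pair-efficiency.

\subsection{Motivation and Contribution of the Paper}

Our starting point is that these characterizations by SD-top-strategy-proofness fail for every $n\ge4$. Once an agent's best object is out of reach, the axiom gives her no protection, so a rule can deny her the best of the remaining objects. Example~\ref{ex} turns this observation into a deterministic counterexample. It is therefore natural to ask exactly which parts of strategy-proofness are needed to single out TTC.

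We treat strategy-proofness as a list of incentive constraints. A constraint specifies an agent, a true preference, a misreport, and a utility function weakly consistent with the true preference. It requires that the misreport not raise her expected utility, whatever the others report. Different families of constraints can thus restrict who may manipulate, which misreports they consider, and which gains they care about.

Theorem~\ref{th:main} decides, for every such family and every common domain of strict preferences, whether the family characterizes TTC together with SD-efficiency and SD-individual rationality. The criterion, which we call the path property, asks that the constraints lead an agent to a report in which her endowment directly follows her best remaining object. If it holds, TTC is unique even under ex post Pareto-efficiency and a weak form of the constraints. If it fails, there is a second rule, and that rule is deterministic.

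Theorem~\ref{th:pair} concerns families that are the same for all agents and whose constraints compare probabilities of upper contour sets. For these, the path property is also necessary and sufficient under ex post pair-efficiency. Hence every such family that supports Ma's theorem also supports Ekici's, even among probabilistic rules.

We draw three consequences.
\begin{enumerate}[(i)]
\item Suppose that every object is ranked first by some admissible preference, and that no agent can raise the probability of her $k$ best objects for $k$ in a set $K$. Under SD-individual rationality and either SD-efficiency or ex post pair-efficiency, this characterizes TTC if and only if the domain is FPT and $K\supseteq\{1,\dots,n-2\}$ (Corollary~\ref{co:ranks}). This is the sharp form of the statements of \citet{source} and \citet{donthu}.
\item The domain classification of \citet{gt} extends to probabilistic rules. Under ex post Pareto-efficiency, weak SD-strategy-proofness is enough for it (Corollary~\ref{co:domains}).
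\item On the unrestricted domain, the least number of upper contour set constraints that characterize TTC with SD-efficiency and SD-individual rationality is $n!\binom{n-1}{2}$. A smallest family uses at most one misreport for each agent and preference, namely moving the endowment up by one place (Corollary~\ref{co:count}).
\end{enumerate}

Our proofs build on earlier ideas. Moving endowments up and then restoring preferences one agent at a time is the method of \citet{ma} and of later proofs, including that of \citet{source}. We carry it out along the paths that the family provides. For necessity, we adapt the rule that \citet{gt} construct on domains violating the top-two condition. Our version departs from TTC only on a set of reports from which the given constraints offer no exit, which makes it usable on every domain. In Theorem~\ref{th:pair}, the swap that we exclude is the one used by \citet{es} and \citet{gt}. Their arguments call on particular misreports that an arbitrary family need not cover, and we replace this step by an extremal argument.

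\subsection{Other Related Literature}

Short proofs of Ma's theorem are given by \citet{anno} and \citet{seth}. Some particular relaxations of strategy-proofness are known to preserve it for deterministic rules. \citet{chen} use truncation-invariance, and \citet{cf} work with truncation and drop strategies in a model with multiple objects per agent. \citet{ey} keep strategy-proofness and instead replace the other axioms by weak rationality requirements for individuals and pairs. Weak SD-strategy-proofness comes from \citet{bm}. For fractional endowments, which we do not consider, see the impossibility results of \citet{as} and \citet{aziz}.

Section~\ref{se:prelim} sets out the model and the axioms. Section~\ref{se:ttc} recalls the TTC rule. Section~\ref{se:results} contains the counterexample, the two theorems, and their consequences.

\section{Preliminaries}\label{se:prelim}

The set of agents is $N=\{1,\dots,n\}$, where $n\ge2$, and the set of objects is $X=\{x_1,\dots,x_n\}$. Agent $i$ is endowed with $x_i$. We write $X_S$ for the endowments of $S\subseteq N$, and $N_Y$ for the owners of $Y\subseteq X$. Whenever we relabel agents, we relabel their endowments accordingly.

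A preference $P$ is a linear order on $X$, where $xPy$ means that $x$ is at least as good as $y$. Its $k$-th best object is $P(k)$, and its $k$-th best object within $Y\subseteq X$ is $P|_Y(k)$. The upper contour set of $x$ is $U(x,P)=\{y\in X\mid yPx\}$.

A \emph{domain} $\D$ is a nonempty set of preferences, common to all agents, and a profile is an element $P_N$ of $\D^n$. For nonempty $Y\subseteq X$, let
\[
T(Y)=\{P|_Y(1)\mid P\in\D\}.
\]
The domain is
\begin{itemize}
\item \emph{unrestricted} if it contains all preferences;
\item \emph{minimally rich} if $T(X)=X$;
\item \emph{FPT} if for all distinct $x,y\in X$, some $P\in\D$ has $P(1)=y$ and $P(2)=x$.
\end{itemize}
It satisfies the \emph{top-two condition} \citep{gt} if for every nonempty $Y\subseteq X$ and all distinct $x,y\in T(Y)$, some $P\in\D$ has $P|_Y(1)=y$ and $P|_Y(2)=x$.

\subsection{Probabilistic assignments and their properties}

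A probabilistic assignment is a bi-stochastic matrix $A$ whose row $A_i$ is agent $i$'s lottery over $X$. Permutation matrices are called deterministic assignments. By the Birkhoff--von Neumann theorem, every probabilistic assignment is a convex combination of deterministic ones. We call such a combination, with positive weights, a \emph{decomposition}. A \textbf{probabilistic rule} (PR) $\varphi$ maps profiles to probabilistic assignments. It is a \textbf{deterministic rule} (DR) if all its values are deterministic, in which case we identify each row with the object received.

For lotteries $\lambda$ and $\lambda'$, write $\lambda\succeq_P\lambda'$ if $\lambda(U(x,P))\ge\lambda'(U(x,P))$ for all $x\in X$. Write $\lambda\succ_P\lambda'$ if in addition $\lambda\ne\lambda'$.

\begin{definition}[Efficiency]
Fix a profile $P_N$. A deterministic assignment is \emph{Pareto-efficient} if no other deterministic assignment makes every agent weakly better off. It is \emph{pair-efficient} if no two agents both gain by swapping their assigned objects. A probabilistic assignment $A$ is \textbf{SD-efficient} if there is no $A'\neq A$ with $A'_i\succeq_{P_i}A_i$ for all $i$. It is \textbf{ex post Pareto-efficient} (respectively, \textbf{ex post pair-efficient}) if it has a decomposition into Pareto-efficient (respectively, pair-efficient) assignments. A rule has one of these properties if its value has it at every profile.
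\end{definition}

SD-efficiency implies ex post Pareto-efficiency, because improving one term of a decomposition improves the whole assignment. The latter clearly implies ex post pair-efficiency. Moreover, a Pareto-efficient deterministic assignment $A$ is SD-efficient. Indeed, if $A'_i\succeq_{P_i}A_i$ for all $i$, then every term of a decomposition of $A'$ makes all agents weakly better off than $A$, and so equals $A$.

\begin{definition}[SD-individual rationality]
A PR $\varphi$ is \textbf{SD-individually rational} if $\varphi_i(P_N)$ puts probability one on $U(x_i,P_i)$ for all $i$ and $P_N$. For a DR we drop the prefix SD.
\end{definition}

\subsection{Families of incentive constraints}

An \emph{incentive constraint} is a tuple $(i,P,Q,u)$, where $i\in N$, $P,Q\in\D$, and $u:X\to\mathbb{R}$ satisfies $u(x)\ge u(y)$ whenever $xPy$. Here $P$ is the true preference and $Q$ the misreport. We write $u\cdot\lambda$ for the expectation of $u$ under the lottery $\lambda$.

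\begin{definition}[$\I$-strategy-proofness]
Let $\I$ be any set of incentive constraints. A PR $\varphi$ is \textbf{$\I$-strategy-proof} if for all $(i,P,Q,u)\in\I$ and all $P_{-i}\in\D^{n-1}$,
\begin{equation}\label{eq:ic}
u\cdot\varphi_i(P,P_{-i})\ \ge\ u\cdot\varphi_i(Q,P_{-i}).
\end{equation}
It is \textbf{weakly $\I$-strategy-proof} if \eqref{eq:ic} holds in all those cases in which $\varphi_i(Q,P_{-i})\succeq_P\varphi_i(P,P_{-i})$.
\end{definition}

The family $\I$ is \emph{ordinal} if, in each of its constraints, $u$ is the indicator function of an upper contour set of $P$. It is \emph{agent-independent} if $(i,P,Q,u)\in\I$ implies $(j,P,Q,u)\in\I$ for all $j\in N$.

\begin{definition}[SD-$K$-strategy-proofness]
For $K\subseteq\{1,\dots,n-1\}$, let $\I_K$ consist of all constraints $(i,P,Q,u)$ in which $u$ is the indicator of $\{P(1),\dots,P(k)\}$ for some $k\in K$. A PR is \textbf{SD-$K$-strategy-proof} if it is $\I_K$-strategy-proof.
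\end{definition}

Each $\I_K$ is ordinal and agent-independent. The case $K=\{1\}$ is \textbf{SD-top-strategy-proofness}, and the case $K=\{1,\dots,n-1\}$ is \textbf{SD-strategy-proofness}. The weak form of the latter is \textbf{weak SD-strategy-proofness}: it never happens that $\varphi_i(Q,P_{-i})\succ_P\varphi_i(P,P_{-i})$.

\section{Top Trading Cycles (TTC) Rule}\label{se:ttc}

For a profile $P_N$ and a nonempty $Y\subseteq X$, let $\G(P_N,Y)$ be the directed graph on $N_Y$ in which each agent $j$ points to the owner of $P_j|_Y(1)$. This graph has a cycle, where a loop counts as a cycle.

The TTC algorithm begins with $Y=X$. It picks a cycle $C$ of $\G(P_N,Y)$, gives each $j\in C$ the object $P_j|_Y(1)$, and repeats with $Y\setminus X_C$ until no object is left. If it begins with $Z\subseteq X$ instead, it assigns $Z$ to $N_Z$, and we speak of \emph{TTC on $Z$}.

We use the following standard facts, which also hold for TTC on any $Z$ \citep{ss,rp,roth}. The outcome does not depend on the order in which cycles are picked. It is Pareto-efficient and individually rational. No agent can obtain a better object by misreporting. In particular, TTC satisfies all the efficiency, rationality, and incentive axioms of Section~\ref{se:prelim}, for every $\D$ and $\I$.

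For comparison, we record the result of \citet[Theorems 1 and 2]{gt}, which contains those of \citet{ma} and \citet{ekici}. Our proofs do not invoke it.

\begin{theorem*}
TTC is the only Pareto-efficient, individually rational, and strategy-proof DR on $\D$ if and only if $\D$ satisfies the top-two condition. The same is true with pair-efficiency in place of Pareto-efficiency.
\end{theorem*}

\section{Results}\label{se:results}

\subsection{SD-top-strategy-proofness does not suffice}

\begin{example}\label{ex}
Let $n\ge4$ and let the domain be unrestricted. Fix a preference $P^*$ whose first four objects are $x_4,x_2,x_3,x_1$, in this order. Call a profile \emph{special} if
\[
P_1=P^*,\qquad P_2(1)=x_1,\qquad P_3(1)=x_2,\qquad P_j(1)=x_j\ \text{ for all } j\ge4 .
\]
At a special profile, TTC gives agents $1,2,3$ the objects $x_2,x_1,x_3$. Let $f$ give them $x_3,x_1,x_2$ instead, with everyone else keeping her endowment. At all other profiles, let $f$ agree with TTC.

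At a special profile, agent $1$ prefers $x_3$ to her endowment and every other agent receives her best object. So $f$ is individually rational and Pareto-efficient, and hence SD-efficient.

Suppose that some agent $j$ misses $P_j(1)$ at $P_N$ but receives it at $(Q,P_{-j})$. As TTC cannot be manipulated, one of the two profiles is special.
\begin{itemize}
\item If $P_N$ is special, then $j=1$ and $P_j(1)=x_4$. But by individual rationality, agent $4$ keeps $x_4$ whatever agent $1$ reports.
\item If only $(Q,P_{-j})$ is special, then $P_j(1)$ is the object that $j$ receives at special profiles. For $j\ne1$, this would make $P_N$ special. For $j=1$, it means that $P_1(1)=x_3$. Then $1\to3\to2\to1$ is a cycle of $\G(P_N,X)$, so agent $1$ already receives $x_3$ at $P_N$.
\end{itemize}
Both cases are contradictory. Thus $f$ is SD-top-strategy-proof, and it is not TTC.
\end{example}

For $n\ge4$, the example contradicts Theorem~1 of \citet{source} and Theorems~1--4 of \citet{donthu}. The proof in \citet{source} handles the cycles of $\G(P_N,X)$ and then applies an induction hypothesis to the remaining market. That last step is not valid. An agent's best remaining object need not be her best object, so the rule induced on the remaining market need not be SD-top-strategy-proof.

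\subsection{The characterization under Pareto-efficiency}

The example shows that incentives matter at every stage of the algorithm, so we first describe the sets of objects that can remain. A nonempty $Y\subseteq X$ is \emph{residual} if $X\setminus Y$ can be listed as $z_1,\dots,z_s$, with $s\ge0$, so that
\begin{equation}\label{eq:res}
z_t\in T\big(X\setminus\{z_1,\dots,z_{t-1}\}\big)\qquad\text{for }t=1,\dots,s.
\end{equation}
An element of $T(Y)$ belongs to $T(Y')$ for every $Y'\subseteq Y$ containing it. Consequently:
\begin{enumerate}
\item[(R)] If $Y$ is residual, $S\subseteq T(Y)$, and $S\ne Y$, then $Y\setminus S$ is residual and $T(Y)\setminus S\subseteq T(Y\setminus S)$.
\end{enumerate}

Let $Y$ be residual and let $x_i$ and $y$ be distinct elements of $T(Y)$. The directed graph $H(Y,i,y)$ has as vertices the preferences $P\in\D$ with $P|_Y(1)=y$. It has an arc from a vertex $P$ to a vertex $Q$ if $\I$ contains a constraint $(i,P,Q,u)$ with
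\[
u(y)>u\big(P|_Y(2)\big).
\]
A vertex $P$ is \emph{terminal} if $P|_Y(2)=x_i$. Note that a non-terminal vertex ranks $P|_Y(2)$ strictly between $y$ and $x_i$.

\begin{definition}[Path property]
The family $\I$ has the \textbf{path property} on $\D$ if, in each graph $H(Y,i,y)$, every vertex has a directed path, possibly of length zero, to a terminal vertex.
\end{definition}

\begin{theorem}\label{th:main}
For every domain $\D$ and every family $\I$ of incentive constraints, the following are equivalent.
\begin{enumerate}[(a)]
\item $\I$ has the path property on $\D$.
\item TTC is the only ex post Pareto-efficient, SD-individually rational, and weakly $\I$-strategy-proof PR.
\item TTC is the only SD-efficient, SD-individually rational, and $\I$-strategy-proof PR.
\item TTC is the only Pareto-efficient, individually rational, and $\I$-strategy-proof DR.
\end{enumerate}
\end{theorem}

We first prove a lemma that involves no efficiency axiom. Say that $\varphi$ \emph{isolates} $Y$ at $P_N$ if, at every profile that agrees with $P_N$ outside $N_Y$, each agent in $N_Y$ receives an object of $Y$ with probability one. Say that $\varphi$ \emph{executes} a cycle $C$ of $\G(P_N,Y)$ if at $P_N$ each $j\in C$ receives $P_j|_Y(1)$ with probability one. The cycle is \emph{tight} if it has at least two members and $P_j|_Y(2)=x_j$ for all $j\in C$. The definitions give the following observation.
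\begin{enumerate}
\item[(O)] If $\varphi$ is SD-individually rational and isolates $Y$ at $P_N$, and $P_j|_Y(2)=x_j$, then $\varphi_j(P_N)$ is supported on $\{P_j|_Y(1),x_j\}$.
\end{enumerate}

\begin{lemma}\label{le:tight}
Let $\I$ have the path property, and let $\varphi$ be SD-individually rational and weakly $\I$-strategy-proof. Suppose that whenever $\varphi$ isolates a residual set $Y$ at a profile $P_N$, it executes every tight cycle of $\G(P_N,Y)$. Then $\varphi$ is TTC.
\end{lemma}

\begin{proof}
Let $\varphi$ isolate a residual set $Y$ at $P_N$. We first show that it executes every cycle $C$ of $\G(P_N,Y)$, tight or not. For a loop, this follows from isolation and SD-individual rationality. Otherwise, relabel so that $C$ is $1\to2\to\dots\to k\to1$, and read indices modulo $k$. The endowments of $C$ lie in $T(Y)$, and $P_j$ is a vertex of $H(Y,j,x_{j+1})$ for each $j\in C$. Let $d_j(P_j)$ be its distance to the set of terminal vertices, which is finite by the path property.

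Keeping $Y$, $C$, and the reports outside $C$ fixed, we use induction on $\sum_{j\in C}d_j(P_j)$. If the sum is zero, then $C$ is tight and is executed by assumption. Suppose that the sum is positive, and take any $j\in C$ with $d_j(P_j)>0$. There are a vertex $Q$ with $d_j(Q)=d_j(P_j)-1$ and a constraint $(j,P_j,Q,u)\in\I$ with $u(x_{j+1})>u(P_j|_Y(2))$. At $(Q,P_{-j})$, the set $Y$ is still isolated and $C$ is still a cycle. By the induction hypothesis, $j$ receives $x_{j+1}$ there with probability one.

The lottery $\varphi_j(P_N)$ is supported on $Y$, where $x_{j+1}$ is best for $P_j$. Therefore $\varphi_j(Q,P_{-j})\succeq_{P_j}\varphi_j(P_N)$, and weak $\I$-strategy-proofness gives
\[
u\cdot\varphi_j(P_N)\ge u(x_{j+1}).
\]
Since $x_{j+1}$ is the unique maximizer of $u$ on $Y$, agent $j$ receives it with probability one at $P_N$.

This covers all members of $C$ with positive distance, and there is at least one. Go around the cycle starting from such a member. If $d_j(P_j)=0$ and $j-1$ receives $x_j$ with probability one, then (O) shows that $j$ receives $x_{j+1}$ with probability one. Hence $C$ is executed, which completes the induction.

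Now take any profile $P_N$ and run the TTC algorithm. The set $X$ is residual and isolated. Suppose that the current set $Y$ is residual and isolated at $P_N$, and let $C$ be the cycle picked. If the agents in $N_Y\setminus C$ change their reports, $Y$ stays isolated and $C$ stays a cycle. So $C$ is executed whatever they report. It follows that $Y\setminus X_C$, if nonempty, is isolated at $P_N$, and it is residual by (R). Thus $\varphi$ executes every cycle picked by the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
TTC satisfies all the axioms, and the classes of rules in (b), (c), and (d) are successively smaller. Hence (b) implies (c), and (c) implies (d).

\medskip
\noindent\emph{(a) implies (b).} Let $\varphi$ satisfy the axioms in (b) and isolate a residual set $Y$ at $P_N$. Let $1\to\dots\to k\to1$ be a tight cycle of $\G(P_N,Y)$, with indices read modulo $k$. Take a decomposition of $\varphi(P_N)$ into Pareto-efficient assignments. By (O), each term gives each member $j$ either $x_j$ or $x_{j+1}$. If $j$ receives $x_{j+1}$, then $j+1$ must receive $x_{j+2}$. So in each term, either all members trade along the cycle or all keep their endowments. The second possibility is not Pareto-efficient. The cycle is therefore executed, and Lemma~\ref{le:tight} applies.

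\medskip
\noindent\emph{(d) implies (a).} Suppose that the path property fails. After relabeling, it fails in $H(Y,1,x_2)$. Let $\W\neq\emptyset$ be the set of vertices with no path to a terminal vertex. Then no arc leaves $\W$, and every $P\in\W$ ranks $P|_Y(2)$ strictly between $x_2$ and $x_1$. We construct a DR $f$ that contradicts (d). It adapts the rule in the proof of Theorem~2 of \citet{gt}, the essential change being condition (B4) below.

List $X\setminus Y$ as $z_1,\dots,z_s$ according to \eqref{eq:res}. Put $M=N_Y\setminus\{1,2\}$ and $Y^-=Y\setminus\{x_1\}$. At a given profile, the \emph{successor} of $j\in M$ is the owner of $P_j|_{Y^-}(1)$, who belongs to $M\cup\{2\}$. Let $\B$ be the set of profiles satisfying the following conditions.
\begin{enumerate}[label=(B\arabic*)]
\item For each $t$, the owner of $z_t$ ranks $z_t$ first in $X\setminus\{z_1,\dots,z_{t-1}\}$.
\item $P_2|_Y(1)=x_1$.
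\item The successor relation has no cycle in $M$, loops included.
\item $P_1\in\W$.
\end{enumerate}
Under (B1), TTC leaves the agents outside $N_Y$ with their endowments and continues as TTC on $Y$. If (B2) and (B4) hold too, then TTC lets agents $1$ and $2$ swap and continues as TTC on $X_M$.

Outside $\B$, let $f$ agree with TTC. For $P_N\in\B$, let $a\in M$ be the owner of $P_1|_Y(2)$. By (B3), taking successors repeatedly from $a$ leads to agent $2$. The members of $M$ on this path form the \emph{chain}, and $L$ denotes the rest of $M$. Define $f(P_N)$ as follows:
\begin{itemize}
\item the agents outside $N_Y$ keep their endowments;
\item agent $1$ receives $x_a$, each chain member receives her successor's endowment, and agent $2$ receives $x_1$;
\item the agents in $L$ are assigned by TTC on $X_L$.
\end{itemize}

The set $\B$ is nonempty. Condition (B1) can be met by \eqref{eq:res}, (B2) because $x_1\in T(Y)$, (B3) by letting everyone in $M$ rank $x_2$ first in $Y$, and (B4) because $\W\ne\emptyset$. On $\B$, agent $1$ receives $x_2$ under TTC and $x_a\ne x_2$ under $f$. So $f$ is not TTC.

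\begin{claim}\label{cl:eff}
The rule $f$ is individually rational and Pareto-efficient.
\end{claim}
\begin{proof}
It suffices to consider $P_N\in\B$. Agent $1$ prefers $x_a$ to $x_1$ because $P_1\in\W$. Agent $2$ and the chain members receive their best objects from sets containing their endowments. The other agents keep their endowments or are assigned by TTC on $X_L$. This proves individual rationality.

Let $\mu$ be a deterministic assignment that everyone weakly prefers to $f(P_N)$. By (B1) and induction on $t$, it gives each $z_t$ to its owner. By (B2), it then gives $x_1$ to agent $2$. Each chain member must therefore receive her best object in $Y^-$, and the last of them receives $x_2$. The only object of $Y$ that agent $1$ strictly prefers to $x_a$ is $x_2$, so she receives $x_a$. Finally, $\mu$ assigns $X_L$ to $L$, and TTC on $X_L$ is Pareto-efficient. Hence $\mu=f(P_N)$.
\end{proof}

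\begin{claim}\label{cl:others}
Under $f$, no agent other than $1$ can obtain a better object by misreporting.
\end{claim}
\begin{proof}
Agent $2$ and the agents outside $N_Y$ receive their TTC objects at every profile, so they cannot gain. Take $j\in M$ and fix $P_{-j}$. If no report of $j$ yields a profile in $\B$, she faces TTC. Otherwise (B1), (B2), and (B4) hold, and there is no successor cycle within $M\setminus\{j\}$. Let $D$ consist of $j$ and the agents of $M$ from whom successors lead to $j$. This set does not depend on $j$'s report $Q$, and
\[
(Q,P_{-j})\notin\B\quad\Longleftrightarrow\quad Q|_{Y^-}(1)\in X_D .
\]

If $(Q,P_{-j})\notin\B$, then $j$ lies on a successor cycle contained in $D$. This is a cycle of $\G((Q,P_{-j}),Z)$ whenever $X_D\subseteq Z\subseteq Y^-$. For such a report, therefore,
\begin{equation}\label{eq:sub}
\text{TTC on $Z$ gives $j$ the object $Q|_{Y^-}(1)$ whenever } X_D\subseteq Z\subseteq Y^- .
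\end{equation}
Taking $Z=X_M$ shows that $f_j(Q,P_{-j})=Q|_{Y^-}(1)$ for all reports with $(Q,P_{-j})\notin\B$.

Suppose that $a\in D$. Then $j$ is on the chain whenever $(Q,P_{-j})\in\B$. So she receives $Q|_{Y^-}(1)$ for every report $Q$, and truth-telling is optimal.

Suppose that $a\notin D$. Then the path of successors from $a$ avoids $D$. Thus $L$ does not depend on $Q$, and it contains $D$. Agent $j$ receives her object under TTC on $X_L$ for every report $Q$: by the definition of $f$ if $(Q,P_{-j})\in\B$, and by \eqref{eq:sub} with $Z=X_L$ otherwise. Again truth-telling is optimal.
\end{proof}

\begin{claim}\label{cl:one}
The rule $f$ satisfies every constraint $(1,P,Q,u)\in\I$.
\end{claim}
\begin{proof}
Fix $P_{-1}$. We may assume that (B1)--(B3) hold, since otherwise agent $1$ faces TTC. Let her report any $R\in\D$. In $\G((R,P_{-1}),Y)$, agent $2$ points to agent $1$, and each member of $M$ points to agent $1$ or to her own successor. By (B3), every cycle contains agent $1$, so TTC gives her $R|_Y(1)$. Hence
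\[
f_1(R,P_{-1})=
\begin{cases}
R|_Y(2)&\text{if }R\in\W,\\
R|_Y(1)&\text{if }R\notin\W.
\end{cases}
\]
If $P\notin\W$, truth-telling yields her best object in $Y$, and the constraint holds. If $P\in\W$, a violation requires $f_1(Q,P_{-1})=x_2$ and $u(x_2)>u(P|_Y(2))$. The first condition says that $Q$ is a vertex of $H(Y,1,x_2)$ outside $\W$. The second then says that there is an arc from $P$ to $Q$. But no arc leaves $\W$.
\end{proof}

By Claims~\ref{cl:eff}--\ref{cl:one}, $f$ satisfies the axioms in (d). As $f$ is not TTC, (d) fails.
\end{proof}

\subsection{The characterization under pair-efficiency}

Pair-efficiency does not by itself force a tight cycle of three or more agents to be executed. For ordinal and agent-independent families, the path property closes this gap.

\begin{theorem}\label{th:pair}
Let $\D$ be any domain, and let $\I$ be ordinal and agent-independent. Then TTC is the only ex post pair-efficient, SD-individually rational, and $\I$-strategy-proof PR if and only if $\I$ has the path property on $\D$.
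\end{theorem}

\begin{proof}
Uniqueness in this class implies statement (d) of Theorem~\ref{th:main}, and hence the path property. Conversely, assume the path property and let $\varphi$ satisfy the three axioms. Let $\varphi$ isolate a residual set $Y$ at $P_N$, and let $1\to\dots\to k\to1$ be a tight cycle of $\G(P_N,Y)$. Agent $k+1$ means agent $1$, and $x_{k+1}=x_1$. By Lemma~\ref{le:tight}, it suffices to show that this cycle is executed.

Keep $P_{-1}$ fixed and write $\lambda_Q=\varphi_1(Q,P_{-1})$ for $Q\in\D$. The set $Y$ is isolated at each profile $(Q,P_{-1})$, so every $\lambda_Q$ is supported on $Y$.

\begin{claim}\label{cl:swap}
If $2\le m\le k$ and $Q$ ranks $x_m$ above $x_{m+1}$, then $\lambda_Q(x_{m+1})=0$.
\end{claim}
\begin{proof}
Take a decomposition of $\varphi(Q,P_{-1})$ into pair-efficient assignments. Suppose that some term gives $x_{m+1}$ to agent $1$. By (O), it gives $x_m$ to agent $m$. These two agents both gain by swapping, a contradiction.
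\end{proof}

For $2\le m\le k+1$, let $S_m(Q)$ be the set of objects in $Y$ that $Q$ ranks strictly above $x_m$. Call $Q\in\D$ \emph{$m$-deficient} if
\[
S_m(Q)\subseteq\{x_2,\dots,x_{m-1}\}\qquad\text{and}\qquad\lambda_Q\big(S_m(Q)\cup\{x_m\}\big)<1 .
\]
For $m=2$, the first condition means that $S_2(Q)$ is empty.

\begin{claim}\label{cl:step}
Let $2\le m\le k$. If some preference is $m$-deficient, then some preference is $(m+1)$-deficient.
\end{claim}
\begin{proof}
Among the $m$-deficient preferences, choose $Q^0$ so that $S=S_m(Q^0)$ has the fewest elements. Put $Y'=Y\setminus S$. The objects $x_1,\dots,x_k$ lie in $T(Y)$, and neither $x_m$ nor $x_{m+1}$ lies in $S$. By (R), $Y'$ is residual and $x_m,x_{m+1}\in T(Y')$. Moreover, $Q^0$ is a vertex of $H(Y',m+1,x_m)$. Let $Q^0,Q^1,\dots,Q^r$ be a path in this graph to a terminal vertex.

We show by induction on $t$ that $Q^t$ is $m$-deficient and $S_m(Q^t)=S$. Assume this for some $t<r$. Since $\I$ is ordinal, the arc from $Q^t$ to $Q^{t+1}$ comes from the indicator of an upper contour set $U$ of $Q^t$ that contains $x_m$ but not $Q^t|_{Y'}(2)$. As $S_m(Q^t)=S$, we have $U\cap Y=S\cup\{x_m\}$. Since $\I$ is agent-independent, the same constraint applies to agent $1$. It gives
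\[
\lambda_{Q^{t+1}}\big(S\cup\{x_m\}\big)\le\lambda_{Q^t}\big(S\cup\{x_m\}\big)<1 .
\]
Also $S_m(Q^{t+1})\subseteq S$, because $Q^{t+1}$ ranks $x_m$ first in $Y'$. Hence $Q^{t+1}$ is $m$-deficient, and the choice of $Q^0$ forces $S_m(Q^{t+1})=S$.

Since $Q^r$ is terminal, its ranking of $Y$ begins with the objects of $S$, followed by $x_m$ and then $x_{m+1}$. Thus $S_{m+1}(Q^r)=S\cup\{x_m\}\subseteq\{x_2,\dots,x_m\}$. By Claim~\ref{cl:swap},
\[
\lambda_{Q^r}\big(S\cup\{x_m,x_{m+1}\}\big)=\lambda_{Q^r}\big(S\cup\{x_m\}\big)<1 .
\]
So $Q^r$ is $(m+1)$-deficient.
\end{proof}

Since $x_{k+1}=x_1$ and each $\lambda_Q$ is supported on $Y$, SD-individual rationality shows that no preference is $(k+1)$-deficient. By Claim~\ref{cl:step}, no preference is $2$-deficient. As $S_2(P_1)=\emptyset$, agent $1$ receives $x_2$ with probability one at $P_N$. Applying (O) to agents $2,\dots,k$ in turn shows that the cycle is executed.
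\end{proof}

\subsection{Consequences}

On a minimally rich domain, every nonempty $Y\subseteq X$ satisfies $T(Y)=Y$ and is residual. This makes the path property easy to check.

\begin{corollary}\label{co:ranks}
Let $\D$ be minimally rich and let $K\subseteq\{1,\dots,n-1\}$. Then TTC is the only SD-efficient, SD-individually rational, and SD-$K$-strategy-proof PR if and only if
\[
\D\text{ is FPT}\qquad\text{and}\qquad K\supseteq\{1,\dots,n-2\}.
\]
The same holds with ex post Pareto-efficiency or ex post pair-efficiency in place of SD-efficiency, and also if only DRs are considered. In particular, on an FPT domain, SD-top-strategy-proofness yields these characterizations if and only if $n\le3$.
\end{corollary}

\begin{proof}
By Theorems~\ref{th:main} and~\ref{th:pair}, each of these uniqueness statements is equivalent to the path property of $\I_K$.

Assume the path property. Every graph $H(X,i,y)$ then has a terminal vertex, so $\D$ is FPT. Let $1\le k\le n-2$ and take any $P\in\D$. Put $Y=\{P(k),P(k+1),P(k+2)\}$, and let $i$ own $P(k+2)$. Then $P$ is a non-terminal vertex of $H(Y,i,P(k))$, so it has an outgoing arc. The only upper contour set of $P$ that contains $P(k)$ but not $P(k+1)$ has size $k$. Hence $k\in K$.

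Conversely, assume the two conditions, and let $P$ be a non-terminal vertex of $H(Y,i,y)$. It ranks at least two objects below $y$, so $y=P(k)$ with $k\le n-2$. As $k\in K$, there is an arc from $P$ to every vertex. Since $\D$ is FPT, some vertex ranks $y$ first and $x_i$ second, and that vertex is terminal.
\end{proof}

\begin{remark}
Fix scores $s_1\ge\dots\ge s_n$, and let $\I$ consist of all $(i,P,Q,u)$ with $u(P(k))=s_k$ for every $k$. Its graphs are those of $\I_K$ for $K=\{k\mid s_k>s_{k+1}\}$. So on an FPT domain, the statements of Theorem~\ref{th:main} hold if and only if $s_1>\dots>s_{n-1}$. For instance, it is enough that no agent can improve her expected rank.
\end{remark}

Imposing all ordinal constraints extends the theorem of \citet{gt} to probabilistic rules.

\begin{corollary}\label{co:domains}
For every domain $\D$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\D$ satisfies the top-two condition.
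\item TTC is the only ex post Pareto-efficient, SD-individually rational, and weakly SD-strategy-proof PR.
\item TTC is the only ex post pair-efficient, SD-individually rational, and SD-strategy-proof PR.
\end{enumerate}
\end{corollary}

\begin{proof}
For $K=\{1,\dots,n-1\}$, every graph $H(Y,i,y)$ of $\I_K$ is nonempty and complete. The path property therefore says that the top-two condition holds on residual sets. By Theorems~\ref{th:main} and~\ref{th:pair}, it remains to deduce the condition for an arbitrary nonempty $Y$.

Starting from $X$, repeatedly delete from the current set $Z$ an element of $T(Z)\setminus Y$, for as long as there is one. This ends at a residual set $Y'\supseteq Y$ with $T(Y')\subseteq Y$. Then $P|_{Y'}(1)=P|_Y(1)$ for all $P\in\D$, so $T(Y')=T(Y)$. A preference that ranks two elements of $T(Y)$ first and second in $Y'$ does the same in $Y$.
\end{proof}

Finally, we find the smallest ordinal families on the unrestricted domain. Define $\I^0$ as follows. For each agent $i$ and each preference $P$ with $x_i=P(r)$ and $r\ge3$, let $Q$ be obtained from $P$ by interchanging $P(r-1)$ and $x_i$. For $k=1,\dots,r-2$, include the constraint $(i,P,Q,u)$ in which $u$ is the indicator of $\{P(1),\dots,P(k)\}$.

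\begin{corollary}\label{co:count}
On the unrestricted domain, the statements of Theorem~\ref{th:main} hold for $\I^0$. This family has $n!\binom{n-1}{2}$ constraints, and the statements fail for every ordinal family with fewer.
\end{corollary}

\begin{proof}
Let $P$ be a non-terminal vertex of $H(Y,i,y)$, with $y=P(k)$ and $x_i=P(r)$. Then $k\le r-2$. Moving $x_i$ up by one place leaves $y$ best in $Y$, and $\I^0$ supplies an arc to the resulting vertex. The rank of $x_i$ improves at each such step, so a terminal vertex is eventually reached. Thus $\I^0$ has the path property. Its size is
\[
n\,(n-1)!\sum_{r=3}^{n}(r-2)=n!\binom{n-1}{2}.
\]

Now let $\I$ be any ordinal family with the path property. Take $i$, $P$, and $k$ with $x_i=P(r)$ and $1\le k\le r-2$, and put $Y=\{P(k),P(k+1),x_i\}$. Then $P$ is a non-terminal vertex of $H(Y,i,P(k))$, so it has an outgoing arc. Hence $\I$ contains a constraint $(i,P,Q,u)$ in which $u$ is the indicator of $\{P(1),\dots,P(k)\}$. Distinct triples $(i,P,k)$ give distinct constraints, so $|\I|\ge|\I^0|$.
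\end{proof}

\begin{remark}
The family $\I^0$ shows that agent-independence cannot be dropped from Theorem~\ref{th:pair}. Let $n\ge3$, and fix a profile at which each agent $i$ ranks $x_{i+1}$ first and $x_i$ second, with indices modulo $n$. Consider the DR that leaves everyone with her endowment at this profile and agrees with TTC elsewhere. It is individually rational and pair-efficient, and it is not TTC. It is also $\I^0$-strategy-proof. Indeed, $\I^0$ has no constraint for an agent who truly ranks her endowment second, and a misreport that produces this profile yields only the agent's endowment. We do not give an exact condition under pair-efficiency for families outside the scope of Theorem~\ref{th:pair}.
\end{remark}

\end{document}
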